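\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rems}{Remarks}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\off}[1]{\|#1\|_{1,\mathrm{off}}}
\newcommand{\kS}{\kappa_{\Sigma^*}}
\newcommand{\kG}{\kappa_{\Gamma^*}}
\newcommand{\Sn}{\widetilde\Sigma^{(n)}}
\newcommand{\Tn}{\widetilde\Theta^{(n)}}

\begin{document}

\begin{center}
{\Large\sc A short proof of graph recovery\\ for Gaussian data zero-inflated by truncation}
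\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract.}
G\'egout-Petit, Gueudin-Muller and Karmann estimate the graph of a Gaussian vector whose
coordinates are set to zero outside known intervals. They plug pairwise maximum likelihood
correlations into the graphical lasso. We give a short, self-contained proof of their recovery
theorem. The correlations are controlled by one application of Markov's inequality to the square
root of the likelihood ratio. The graphical lasso solution is then constructed as a fixed point.
The proof needs neither empirical process theory nor the Morse assumption of the original
theorem. It gives explicit constants and also covers one-sided truncation.

\section{Introduction}

The conditional independence graph of a Gaussian vector is the support of its precision matrix.
A standard estimator of this support is the graphical lasso \cite{YL,FHT}. Ravikumar, Wainwright,
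Raskutti and Yu \cite{RWRY} showed that, under an incoherence condition, it succeeds once its
input is entrywise close to the covariance matrix. Graczyk, Ko{\l}odziejek, Nakashima and
Wilczy\'nski \cite{GKNW} extended and sharpened this analysis. They also observed that the proof
in \cite{RWRY} requires an additional factor in its condition on the entrywise error.

Several authors have treated incomplete observations, among them Augugliaro, Abbruzzo and
Vinciotti \cite{AAV} for censored data and G\"obler et al.\ \cite{GMDM} for partly discretised
data. G\'egout-Petit, Gueudin-Muller and Karmann \cite{GGK} consider coordinates that are replaced
by zero outside known intervals, and estimate each correlation by maximising a bivariate
likelihood. The difficulty is that the log-likelihood is not concave. They bound its first three
derivatives, assume that its expectation is a Morse function, and apply the theorem of Mei, Bai
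and Montanari \cite{MBM} that matches empirical and population critical points. Their main result
\cite[Theorem 3.1]{GGK} is then deduced from \cite{RWRY}.

In this paper we prove that result without using either \cite{MBM} or \cite{RWRY}. There is no
need to locate critical points: it suffices that every distant parameter be less likely than the
true one. Showing this through a root of the likelihood ratio, its derivative and the Hellinger
affinity is a classical method; see Ibragimov and Has'minskii \cite{IH}, Borovkov \cite{Bor} and
Pinelis \cite[Section 6.2]{Pin}. The usual statements require a bound on the Fisher information,
which can blow up here as the correlation tends to $\pm1$. We use instead the fact that the
likelihood of one observation is built from at most four monotone pieces. For the graphical
lasso, the ingredients (a dual certificate, a Neumann series and Brouwer's theorem) come from
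\cite{RWRY}. We apply Brouwer's theorem to the solution map of a quadratic lasso, which gives the
existence, the support and the error bound together.

Section 2 recalls the model and the estimators. Section 3 treats the two steps in turn and ends
with the theorem, and Section 4 comments on the proof. Two lemmas are proved in Appendices A and
B. Appendix C is not part of the proof: it shows that the constants of the theorem cannot all be
independent of the graph.

\section{Model and estimation procedure}

\subsection{Model}

Let $p\ge2$ and $X\sim\mathcal N_p(0,\Sigma^*)$, where $\Sigma^*$ is positive definite with unit
diagonal. Given known points $a_j<b_j$, we observe $n\ge2$ independent copies
$Y^{(1)},\dots,Y^{(n)}$ of the vector with coordinates
\[
Y_j=X_j\mathbf 1_{a_j\le X_j\le b_j}.
\]
Put $\Theta^*=(\Sigma^*)^{-1}$ and $E(\Theta)=\{(j,k):j\ne k,\ \Theta_{jk}\ne0\}$. The target is
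the edge set $E(\Theta^*)$. We fix $h\in(0,1]$ and $M>0$ such that every interval
$[a_j,b_j]\cap[-M,M]$ has length at least $2h$.

\subsection{Bivariate likelihood and notation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For
$|\sigma|<1$ let
\[
f_\sigma(x,y)=\frac1{2\pi\sqrt{1-\sigma^2}}
\exp\Big(-\frac{x^2-2\sigma xy+y^2}{2(1-\sigma^2)}\Big).
\]
Fix $j<k$. Let $\mu=\mu_j\otimes\mu_k$, where $\mu_j$ is Lebesgue measure on $[a_j,b_j]$ plus a
unit mass at $0$. If $(X_j,X_k)$ has correlation $\sigma$, then $(Y_j,Y_k)$ has the following
$\mu$-density $g_\sigma$, where $x,y\ne0$:
\begin{align*}
g_\sigma(x,y)&=f_\sigma(x,y),&
g_\sigma(0,y)&=\int_{[a_j,b_j]^c}f_\sigma(x',y)\dd x',\\
g_\sigma(x,0)&=\int_{[a_k,b_k]^c}f_\sigma(x,y')\dd y',&
g_\sigma(0,0)&=\iint_{[a_j,b_j]^c\times[a_k,b_k]^c}f_\sigma .
\end{align*}

For a matrix $U$ we write $\nm U=\max_{j,k}|U_{jk}|$, $\op U=\max_j\sum_k|U_{jk}|$ and
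$\off U=\sum_{j\ne k}|U_{jk}|$. Both $\nm{UV}$ and $\nm{VU^\top}$ are at most $\op U\nm V$.

\subsection{Estimation procedure}

The two steps are those of \cite{GGK}.

\subsubsection{Step 1: covariance matrix}

The matrix $\Sn$ is symmetric with unit diagonal. For $j<k$, the entry $\Sn_{jk}$ is any
measurable maximiser over $[-1,1]$ of
\[
\sigma\longmapsto\prod_{i=1}^n g_\sigma\big(Y_j^{(i)},Y_k^{(i)}\big).
\]
At $\sigma=\pm1$, where $f_\sigma$ is undefined, the product is read as its upper limit.

\subsubsection{Step 2: precision matrix}

For a penalty $\lambda_n>0$,
\begin{equation}\label{glasso}
\Tn=\underset{\Theta\succ0}{\operatorname{argmax}}\
\big\{\log\det\Theta-\tr(\Theta\Sn)-\lambda_n\off\Theta\big\}.
\end{equation}
Since $\Sn$ may be indefinite, the existence of this maximiser is part of what we prove.

\section{Convergence results}

\subsection{Covariance matrix estimator}

\subsubsection{Entrywise deviation bound}

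We keep the labels of \cite{GGK} for the assumptions.

\begin{itemize}
\item[\bf(H1)] There is $\delta>0$ such that $|\Sigma^*_{jk}|<1-\delta$ whenever $j\ne k$.
\end{itemize}
Assumption (H2) of \cite{GGK} asks that each expected bivariate log-likelihood have finitely many
critical points in $[-1+\delta,1-\delta]$, all interior and non-degenerate. We do not need it. Put
\[
\eta=\frac{h^6e^{-M^2/\delta}}{800\pi}.
\]

\begin{prop}\label{P1}
Under (H1), for all $n\ge2$ and $t>0$,
\[
\P\big(\nm{\Sn-\Sigma^*}>t\big)\le\frac{p(p-1)}2\cdot24\,n\,e^{-\eta nt^2}.
\]
\end{prop}

\subsubsection{Proof of Proposition \ref{P1}}

Fix $j<k$ and write $s=\Sigma^*_{jk}$. We use two facts about a single observation, proved in
Appendices A and B.

\begin{lem}\label{L1}
For $|\sigma|<1$, the affinity $A(\sigma)=\int\sqrt{g_\sigma g_s}\dd\mu$ is at most
$e^{-2\eta(\sigma-s)^2}$.
\end{lem}

\begin{lem}\label{L2}
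At each point, $\sigma\mapsto g_\sigma$ is positive and $C^1$ on $(-1,1)$. The total variation
$\mathcal V=\int_{-1}^1|\partial_\sigma\sqrt{g_\sigma}|\dd\sigma$ satisfies
$\int\mathcal V\sqrt{g_s}\dd\mu\le23$.
\end{lem}

Let $F=\{\sigma\in(-1,1):|\sigma-s|\ge t\}$ and
\[
\Lambda(\sigma)=\prod_{i=1}^n\sqrt{\frac{g_\sigma}{g_s}}\big(Y^{(i)}_j,Y^{(i)}_k\big).
\]
Since $\Lambda(s)=1$ and $\Sn_{jk}$ maximises $\Lambda$, the event $|\Sn_{jk}-s|>t$ implies
\begin{equation}\label{sup}
1\le\sup_F\Lambda\le\Lambda(s-t)+\Lambda(s+t)+\int_F|\Lambda'(\sigma)|\dd\sigma ,
\end{equation}
where a term $\Lambda(s\pm t)$ is omitted if $s\pm t\notin(-1,1)$. For $\sigma\in F$, Lemma
\ref{L1} and $2(n-1)\ge n$ give $A(\sigma)^{n-1}\le e^{-\eta nt^2}$. By independence and the
product rule, therefore,
\[
\E\Lambda(\sigma)=A(\sigma)^n\le e^{-\eta nt^2},\qquad
\E|\Lambda'(\sigma)|\le n\,e^{-\eta nt^2}\int|\partial_\sigma\sqrt{g_\sigma}|\sqrt{g_s}\dd\mu .
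\]
By Fubini's theorem and Lemma \ref{L2}, the right-hand side of \eqref{sup} has expectation at most
$(2+23n)e^{-\eta nt^2}\le24ne^{-\eta nt^2}$. Markov's inequality and a union bound over the pairs
$j<k$ finish the proof. \qed

\subsection{Precision matrix estimator and graph recovery}

Let $S=\{(j,k):\Theta^*_{jk}\ne0\}$, which contains the diagonal. Let
$\Gamma^*=\Sigma^*\otimes\Sigma^*$ be the matrix of the map $U\mapsto\Sigma^*U\Sigma^*$.

\begin{itemize}
\item[\bf(H3)] There is $\alpha\in(0,1]$ such that
$\op{\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}}\le1-\alpha$.
\end{itemize}
Let $d$ be the largest number of non-zero entries in a row of $\Theta^*$, and put
\[
\kS=\op{\Sigma^*},\qquad\kG=\op{(\Gamma^*_{SS})^{-1}},\qquad\beta=1+8\alpha^{-1}\ge9 .
\]
Note that $\kS^2\kG\ge\op{\Gamma^*_{SS}}\,\kG\ge1$. The definition of $\kG$ and (H3) say that every
matrix $U$ supported on $S$ satisfies
\begin{equation}\label{lin}
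\nm U\le\kG\nm{(\Sigma^*U\Sigma^*)_S},\qquad
\nm{(\Sigma^*U\Sigma^*)_{S^c}}\le(1-\alpha)\nm{(\Sigma^*U\Sigma^*)_S}.
\end{equation}
The next statement is deterministic.

\begin{prop}\label{P2}
Assume (H3). Let $\varepsilon>0$ satisfy $2\beta^2d\kS^3\kG^2\,\varepsilon\le1$, and let
$\lambda_n=8\varepsilon/\alpha$. If $\nm{\Sn-\Sigma^*}\le\varepsilon$, then \eqref{glasso} has a
unique solution. It is supported on $S$, and $\nm{\Tn-\Theta^*}\le2\beta\kG\varepsilon$.
\end{prop}

\begin{proof}
Let $r=2\beta\kG\varepsilon=2\kG(\varepsilon+\lambda_n)$. Let $\mathcal S$ be the space of
symmetric matrices supported on $S$, and let $\mathcal B=\{\Delta\in\mathcal S:\nm\Delta\le r\}$.
For $\Delta\in\mathcal B$ we have $\op{\Sigma^*\Delta}\le\kS dr\le1/9$. Hence
$\Theta^*+\Delta\succ0$ and
\[
(\Theta^*+\Delta)^{-1}=\Sigma^*-\Sigma^*\Delta\Sigma^*+R(\Delta),\qquad
R(\Delta)=\sum_{l\ge2}(-\Sigma^*\Delta)^l\Sigma^*,
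\]
where
\[
\nm{R(\Delta)}\le\sum_{l\ge2}(\kS dr)^{l-1}\kS^2r\le\tfrac98\,d\kS^3r^2\le\tfrac94\,\varepsilon .
\]
So $W(\Delta)=\Sn-\Sigma^*-R(\Delta)$ satisfies $\nm{W(\Delta)}\le4\varepsilon$. Define
\[
T(\Delta)=\underset{U\in\mathcal S}{\operatorname{argmin}}\
\Big\{\tfrac12\tr(\Sigma^*U\Sigma^*U)+\tr(W(\Delta)U)+\lambda_n\off{\Theta^*+U}\Big\}.
\]
The objective is strongly convex, so its minimiser is unique and is a Lipschitz function of
$W(\Delta)$. Thus $T$ is continuous. The optimality condition at $U=T(\Delta)$ says that
\begin{equation}\label{kkt}
\Sigma^*U\Sigma^*+W(\Delta)+\lambda_nZ=0
\end{equation}
holds on $S$, for some subgradient $Z$ of $\off\cdot$ at $\Theta^*+U$. In particular
$\nm{(\Sigma^*U\Sigma^*)_S}\le4\varepsilon+\lambda_n$, and \eqref{lin} gives
\begin{gather*}
\nm U\le\kG(4\varepsilon+\lambda_n)\le r,\\
\nm{(\Sigma^*U\Sigma^*+W(\Delta))_{S^c}}\le(1-\alpha)\lambda_n+8\varepsilon=\lambda_n .
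\end{gather*}
By the first line, $T$ maps $\mathcal B$ into itself. As $\Theta^*+U$ vanishes on $S^c$, the
entries of $Z$ there may be chosen freely in $[-1,1]$. By the second line, we can choose them so
that \eqref{kkt} holds at every entry.

Brouwer's theorem gives $\Delta\in\mathcal B$ with $T(\Delta)=\Delta$. At this point \eqref{kkt}
reads
\[
\Sn-(\Theta^*+\Delta)^{-1}+\lambda_nZ=0 .
\]
This is the optimality condition of the strictly concave problem \eqref{glasso}, whose unique
solution is therefore $\Theta^*+\Delta$.
\end{proof}

The two propositions give Theorem 3.1 of \cite{GGK}, without (H2) and with explicit constants.

\begin{thm}\label{T}
Assume (H1) and (H3), and set
\[
B=24,\qquad D=\sqrt{2/\eta},\qquad C=\big(2D\beta^2d\kS^3\kG^2\big)^2 .
\]
Let $c>2$, let $n\ge2$ satisfy
\begin{equation}\label{size}
\frac n{\log n}>D^2\log(Bp^c)\,
\max\Big\{\frac{\sqrt C}D,\ 6(1+8\alpha^{-1})\,d\max\{\kS\kG,\kS^3\kG^2\}\Big\}^2,
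\end{equation}
and take $\lambda_n=\frac{8D}\alpha\sqrt{\frac{\log n}n\log(Bp^c)}$. With probability greater
than $1-p^{-(c-2)}$, problem \eqref{glasso} has a unique solution $\Tn$, and:
\begin{enumerate}
\item[(a)] $\displaystyle\nm{\Tn-\Theta^*}\le
2D(1+8\alpha^{-1})\kG\sqrt{\frac{\log n}n\log(Bp^c)}$;
\item[(b)] $E(\Tn)\subset E(\Theta^*)$, and $E(\Tn)$ contains every edge $(j,k)$ for which
$|\Theta^*_{jk}|$ exceeds the right-hand side of (a).
\end{enumerate}
\end{thm}

\begin{proof}
Let $\varepsilon=\alpha\lambda_n/8$. Since $1/\log2+1/\log24<2$, we have
\[
\eta n\varepsilon^2=2\log n\,\log(24p^c)\ge\log n+\log(24p^c).
\]
By Proposition \ref{P1}, $\nm{\Sn-\Sigma^*}\le\varepsilon$ with probability greater than
$1-p^{2-c}$. Condition \eqref{size} gives $\varepsilon<D/\sqrt C$, so Proposition \ref{P2} applies
on this event. It yields (a) and the inclusion in (b). The rest of (b) follows from (a).
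\end{proof}

\begin{rems}\leavevmode
\begin{itemize}
\item In \cite{GGK} the constants $B,C,D$ are chosen once the model is fixed, and the values
found there depend on $\Sigma^*$ through (H2). Here $B$ is absolute and $D$ depends only on
$\delta,h,M$. Our $C$ makes the first term of the maximum in \eqref{size} equal to $\beta/3$ times
the second, so the dependence of the sample size on $p,d,\kS,\kG$ is the one displayed in
\cite{GGK}.
\item Theorem 1 of \cite{RWRY}, as quoted in \cite{GGK}, would give a constant $C$ that does not
involve the graph. Its proof has the gap noted in \cite{GKNW}. Appendix C shows that Theorem
\ref{T} is false with such constants, even under (H2).
\end{itemize}
\end{rems}

\section{Discussion}

The probabilistic part of the proof uses two properties of a single observation: the affinity
decreases quadratically away from the true correlation, and the root likelihood has bounded
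variation in mean. Both hold on all of $(-1,1)$, so the bound applies to the global maximiser
with no preliminary localisation.

Two extensions follow at once. First, Propositions \ref{P1} and \ref{P2} can be combined with
$\varepsilon=\sqrt{\log(24np^c)/(\eta n)}$. This replaces the product of $\log n$ and
$\log(Bp^c)$ by their sum in the penalty, the sample size and the error. Second, the intervals
$[a_j,b_j]$ need not be bounded. If $a_j=-\infty$ or $b_j=+\infty$, some terms in Appendix B
disappear and nothing else changes. Theorem \ref{T} thus holds for one-sided truncation, a case
left open in \cite{GGK}.

\appendix

\section{Proof of Lemma \ref{L1}}

The rectangle $[a_j,b_j]\times[a_k,b_k]$ contains a square $Q\subset[-M,M]^2$ of side $2h$. On $Q$
we have $f_s\ge e^{-M^2/\delta}/(2\pi)$, because $1-|s|\ge\delta$.

Let $w=\frac12\log(f_\sigma/f_s)$. The coefficient of $xy$ in the quadratic polynomial
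$\log f_\sigma$ is $\sigma/(1-\sigma^2)$, whose derivative in $\sigma$ is at least $1$. Hence
\[
|w(x+h,y+h)-w(x+h,y)-w(x,y+h)+w(x,y)|\ge\tfrac12h^2|\sigma-s| .
\]
At one of these four points, $|w|\ge z:=h^2|\sigma-s|/8$. Since $z\le1/4$, we have
$|e^w-1|\ge1-e^{-z}\ge4z/5$ at that point. Sum $f_s(e^w-1)^2$ over the four points, and integrate
$(x,y)$ over the lower left quarter of $Q$. This gives
\[
2-2A(\sigma)=\int(\sqrt{g_\sigma}-\sqrt{g_s})^2\dd\mu
\ge\iint_Qf_s\,(e^w-1)^2
\ge\frac{e^{-M^2/\delta}}{2\pi}\,h^2\Big(\frac{4z}5\Big)^2=4\eta(\sigma-s)^2 .
\]
Thus $A(\sigma)\le1-2\eta(\sigma-s)^2\le e^{-2\eta(\sigma-s)^2}$. \qed

\section{Proof of Lemma \ref{L2}}

If a $C^1$ function of $\sigma$ takes values in $(0,G]$ and has at most $l$ monotone pieces, its
square root has total variation at most $l\sqrt G$. These bounds add over sums, since
$|(\sqrt{\psi_1+\psi_2})'|\le|(\sqrt{\psi_1})'|+|(\sqrt{\psi_2})'|$. We split
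$\int\mathcal V\sqrt{g_s}\dd\mu$ according to the number of zero coordinates. Positivity and
smoothness are visible in each case.

\medskip
$\bullet$ \emph{Two zeros.} Here $g_\sigma(0,0)$ is the sum of the probabilities of four
quadrants. By Plackett's identity $\partial_\sigma f_\sigma=\partial_x\partial_yf_\sigma$
\cite{Pla}, the derivative of each is $\pm f_\sigma$ at the corner, so each is monotone. Thus
$\mathcal V\le4$, and the contribution is at most $4$.

\medskip
$\bullet$ \emph{One zero.} We have
\[
g_\sigma(0,y)=\varphi(y)\,\Phi\Big(\frac{a_j-\sigma y}{\sqrt{1-\sigma^2}}\Big)
+\varphi(y)\,\Phi\Big(-\frac{b_j-\sigma y}{\sqrt{1-\sigma^2}}\Big)\le\varphi(y).
\]
The derivative of $(a-\sigma y)/\sqrt{1-\sigma^2}$ has the sign of $a\sigma-y$, so each term has
at most two monotone pieces. Thus $\mathcal V\le4\sqrt{\varphi(y)}$, and the contribution is at
most $4\int\varphi=4$. The points $(x,0)$ contribute at most $4$ in the same way.

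\medskip
$\bullet$ \emph{No zero.} The derivative $\partial_\sigma f_\sigma(x,y)$ has the sign of the cubic
$\sigma(1-\sigma^2)+(1+\sigma^2)xy-\sigma(x^2+y^2)$, so there are at most four monotone pieces.
Put $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. Since $|z|\varphi(z)\le1/4$ for all $z$,
\[
f_\sigma(x,y)=\frac{\varphi(u/\sqrt{1+\sigma})}{\sqrt{1+\sigma}}\cdot
\frac{\varphi(v/\sqrt{1-\sigma})}{\sqrt{1-\sigma}}\le\frac1{16|uv|}.
\]
Thus $\mathcal V\le|uv|^{-1/2}$. After rescaling $u$ and $v$, the contribution is at most
\[
\iint_{\R^2}\sqrt{\frac{f_s}{|uv|}}\dd u\dd v
=\Big(\int_\R\sqrt{\frac{\varphi(z)}{|z|}}\dd z\Big)^2
=\frac{2\,\Gamma(1/4)^2}{\sqrt{2\pi}}<11 .
\]

The total is at most $4+4+4+11=23$. \qed

\section{Dependence of the constants on the graph}

This appendix only justifies the second of Remarks 3.1.

\begin{prop}
Let all coordinates have the same finite points of truncation. There are $\alpha,\delta\in(0,1)$
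and a sequence of models satisfying (H1), (H2) and (H3) with the following property. For any fixed
$B,C,D>0$ and $c>2$, there are sample sizes that eventually satisfy \eqref{size} and for which,
with $\lambda_n$ as in Theorem \ref{T}, the probability that (a) and (b) both hold tends to $0$.
\end{prop}

\begin{proof}
\emph{The models.} Let $\alpha=10^{-6}$, $\gamma=\frac12-\alpha$ and $m\to\infty$. All $o(\cdot)$
terms are uniform over entries. Split the indices into $I=\{1,2\}$, a set $J$ of size $3m$ and a
set $L$ of size $m^2$. For $q\in J$ put $u_q=\gamma/(3m)$. Put $w_q=1/(10m^2)$ for $2m$ of these
indices and $w_q=-2/(10m^2)$ for the others, and let $\xi_q=\operatorname{sign}w_q$. Then
\[
u^\top w=0,\qquad u^\top\xi=\gamma/3 .
\]
Let $K_{iq}=u_q$ on $I\times J$, let $K_{ql}=w_q$ on $J\times L$, and let $K$ vanish elsewhere.
Then $K^2=0$, $\op K=\gamma$ and $\op{K^\top}=o(1)$. So $\Id-K-K^\top$ is positive definite for
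large $m$, with inverse $\Id+K+o(1)$ in the norm $\op\cdot$. Let $\Theta^*$ be its diagonal
rescaling whose inverse has unit diagonal. The scale factors are $1+o(1)$, so
\[
\op{\Theta^*-(\Id-K)}=o(1),\qquad\op{\Sigma^*-(\Id+K)}=o(1).
\]
For large $m$ we have $\kS\le2$ and $d=m^2+3$, and all correlations tend to $0$ uniformly. The
second derivative in $\sigma$ of $\int g_s\log g_\sigma\dd\mu$ is continuous in $(\sigma,s)$. At
$(0,0)$ it is minus the Fisher information, hence negative. So (H1) and (H2) hold for a fixed
$\delta$ close to $1$ and all large $m$.

\medskip
\emph{Incoherence.} Let $U$ be supported on $S$ and $V=\Sigma^*U\Sigma^*$. From
$U=\Theta^*V\Theta^*$ we get
\[
V=KV+VK^\top-KVK^\top+o(\nm V)\quad\text{on }S^c .
\]
Take $i\in I$, $q\ne q'$ in $J$ and $l\ne l'$ in $L$. Up to $o(\nm V)$, we obtain in turn
\begin{gather*}
V_{ll'}=0,\qquad V_{il}=u^\top V_{Jl},\qquad
V_{qq'}=\sum_{l\in L}(w_qV_{lq'}+V_{ql}w_{q'}),\\
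V_{12}=u^\top V_{J2}+V_{1J}u-u^\top V_{JJ}u,
\end{gather*}
and likewise for $V_{li}$ and $V_{21}$. The third relation and $u^\top w=0$ give
$u^\top V_{JJ}u=o(\nm V)$, as the diagonal terms have total weight $O(1/m)$. It follows that
$\nm{V_{S^c}}\le(2\gamma+o(1))\nm{V_S}$. For large $m$, therefore, (H3) holds and
$\kG\le\op{\Theta^*}^2\le3$.

\medskip
\emph{Failure of recovery.} Choose $n$ so that $\lambda:=\lambda_n\sim\tau/m^2$, with
$\tau=10^{-3}$. Then \eqref{size} holds for large $m$, because $\lambda\to0$ and
$6\cdot\frac98\cdot2^3\cdot3^2\,\tau<1$. Since $\log(np)=o(\log n\log p)$, Proposition \ref{P1}
gives $\nm{\Sn-\Sigma^*}=o(\lambda)$ on an event whose probability tends to $1$.

Suppose that (a) and (b) hold at some point of this event. Then $\Delta=\Tn-\Theta^*$ is supported
on $S$ and $\nm\Delta\le7\lambda$, so all edges keep their signs. Now put
$V=(\Tn)^{-1}-\Sigma^*$. The optimality condition of \eqref{glasso} shows that $V$ has zero
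diagonal and
\begin{equation}\label{box}
\nm V\le\lambda+o(\lambda),\qquad V_{iq}=-\lambda+o(\lambda),\qquad
V_{ql}=-\lambda\xi_q+o(\lambda).
\end{equation}
Let $K'$ equal $K-\Delta$ on $J\times L$ and $K$ elsewhere. Outside this block, each row of
$\Delta$ has $O(m)$ non-zero entries, so $\op{\Tn-(\Id-K')}=o(1)$. Hence, entrywise,
\[
-\Delta=\Tn V\Theta^*=(\Id-K')V(\Id-K)^\top+o(\lambda).
\]
We read this on $L\times L$, on $J\times L$, on $J\times J$ and at $(1,2)$. Up to $o(\lambda)$, it
gives in turn
\begin{gather*}
V_{ll'}=0,\qquad K'_{ql}=w_q-\lambda\xi_q,\qquad
V_{qq'}=-\lambda m^2\big[(w_q-\lambda\xi_q)\xi_{q'}+\xi_qw_{q'}\big],\\
V_{12}=-2\gamma\lambda-u^\top V_{JJ}u=-\lambda\big(2\gamma+\tau\gamma^2/9\big).
\end{gather*}
Since $2\gamma+\tau\gamma^2/9>1$, this contradicts \eqref{box} for large $m$.
\end{proof}

\end{document}
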